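# Sharp residual bounds and worst-case cost for Jacobi–Davidson with inner conjugate gradients

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the simplified Jacobi–Davidson method for the smallest eigenvalue of a real symmetric matrix, with inner preconditioned conjugate gradient iterations, in exact arithmetic. Suppose that the shift is the Rayleigh quotient $\theta$, that $\lambda_1<\theta<\lambda_2$, and that the inner search directions have positive curvature. We prove that the squared norm of the next eigenvalue residual is at most $g^2+\omega g\hat r+\hat r^2$. Here $g$ is the inner residual norm, $\hat r$ is the residual norm after an exact step, and $\omega=(\theta-\lambda_1)/(\lambda_2-\theta)$. The constant $\omega$ is best possible, and the correction equation may be indefinite. A lower bound is also given, as well as estimates for fixed shifts and multiple eigenvalues.

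We next count the inner iterations under Notay's stopping strategy, with Rayleigh shifts and an initial $\theta$ below $(\lambda_1+\lambda_2)/2$. For high accuracy and large condition number, their worst-case total is asymptotically $\log_2(2+\sqrt3)\approx1.9$ times the Chebyshev estimate for a linear system with the same condition number.

KEY WORDS: eigenvalue; Jacobi–Davidson; conjugate gradients; inner iterations; sharp bounds

## 1. INTRODUCTION

We consider the computation of the smallest eigenvalue of a large real symmetric matrix $A$ by the Jacobi–Davidson (JD) method [1]. Let $\mathbf u$ be a unit vector, $\theta=(\mathbf u,A\mathbf u)$ its Rayleigh quotient and $\mathbf r=A\mathbf u-\theta\mathbf u$ its residual. The method improves $\mathbf u$ with an approximate solution of the correction equation

$$P(A-\eta I)P\,\mathbf t=-\mathbf r,\qquad \mathbf t\perp\mathbf u,\qquad P=I-\mathbf u\mathbf u^{\mathrm T},\tag{1}$$

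where the shift $\eta$ is either $\theta$ or a fixed number below the spectrum.

Notay [2] analysed the solution of (1) by preconditioned conjugate gradients. Let $\mathbf t$ be an inner iterate, $g$ its residual norm in (1), and $\mathbf r'$ the eigenvalue residual of the normalized vector $\mathbf u+\mathbf t$. His main result [2, Theorem 4.1] consists of an identity

$$\|\mathbf r'\|^2=\frac{g^2}{1+\|\mathbf t\|^2}+h^2,\tag{2}$$

in which $h$ is cheap to compute, and, for a positive definite correction equation, of the estimate

$$h\le\hat r\,\max\left(\frac{\|\mathbf t\|}{\|\hat{\mathbf t}\|},\frac{\|\hat{\mathbf t}\|}{\|\mathbf t\|}\right)(1+f).\tag{3}$$

Here $\hat{\mathbf t}$ is the exact solution and $\hat r$ the eigenvalue residual norm that it yields. One has $f\le0$ if $\eta=\theta$, and $f\le(\theta-\lambda_1)/(\lambda_1-\eta)$ if $\eta<\lambda_1$. From this, Notay derives a stopping strategy and argues that the eigenproblem costs little more than a linear system.

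Some points are left open. The ratio in (3) is unknown, and it can be arbitrarily large even when $\theta$ is close to $\lambda_1$ (see Section 4.1). The estimate is one-sided and does not cover indefinite correction equations. Moreover, the overhead due to restarting the conjugate gradients is not bounded.

These points are addressed here. For $\eta=\theta\in(\lambda_1,\lambda_2)$, and as long as the inner search directions have positive curvature, we prove

$$\|\mathbf r'\|^2\le g^2+\omega\,g\,\hat r+\hat r^2,\qquad \omega=\frac{\theta-\lambda_1}{\lambda_2-\theta}.\tag{4}$$

The preconditioner, the number of inner iterations and the largest eigenvalue do not appear. The correction equation need not be definite, and $\omega$ cannot be replaced by a smaller multiple of itself. Together with a lower bound, this gives $\|\mathbf r'\|^2=(1+O(\omega))(g^2+\hat r^2)$ uniformly along the inner iterations. For $\eta<\lambda_1$ we obtain a sharp two-sided estimate valid for every $\mathbf u$, and a third estimate covers multiple eigenvalues.

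We then bound the total number of inner iterations of the simplified method of Reference [2], with its own stopping tests and Rayleigh shifts, when $\omega<1$ at the start. An example shows that the leading constant is attained for a sequence of condition numbers tending to infinity.

Several earlier works are related to ours. Hochstenbach and Notay [3] extend (2), in the form of bounds, to other inner solvers and to non-Hermitian and generalized problems; these bounds involve quantities attached to the current inner iterate. Asymptotic rates for inexact JD are given in Reference [4]. Notay [5] obtains a sharp bound on the next Rayleigh quotient in terms of the energy norm of the inner error. That norm is not the one monitored by the stopping tests, and a crude version of his bound is one ingredient of Section 5.

We use the known interpretation of a Galerkin correction as an inexact inverse iteration [6, 7]. Jia [8] exploits the Galerkin condition in that setting, with constants that grow with $(\lambda_n-\lambda_1)/(\lambda_2-\lambda_1)$. Locating inexact iterates in a ball is an idea familiar from Neymeyr's work [9]. Stathopoulos [10] adapts the strategy of Reference [2] to QMR and argues that the slowdown is a small factor. For JD with subspace expansion, see References [11, 12]. Rates of conjugate gradient type are proved for other eigensolvers in References [13, 14], under restrictive conditions on the initial vector (see the discussion in Reference [15]). To our knowledge, neither (4) nor the worst-case cost of the strategy of Reference [2] has been established before.

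Section 2 recalls the method, and Section 3 gathers three lemmas. The residual bounds are proved in Section 4, and the cost is analysed in Section 5.

### 1.1. Notation

The $n\times n$ symmetric matrix $A$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_n$. The shift $\eta$ is not an eigenvalue, and we write $B=A-\eta I$ and $H=B^{-1}$. When $\lambda_1<\theta<\lambda_2$, $\omega$ is defined by (4). Norms are Euclidean unless stated otherwise, and arithmetic is exact.

## 2. THE JACOBI–DAVIDSON METHOD

The simplified JD method replaces $\mathbf u$ by $(\mathbf u+\mathbf t)/\|\mathbf u+\mathbf t\|$. We denote by $\theta'$ and $\mathbf r'$ the Rayleigh quotient and the residual of this vector. The residual of $\mathbf t$ in (1) is $\mathbf g=-PB(\mathbf u+\mathbf t)$, and $g=\|\mathbf g\|$.

We call $\mathbf t\perp\mathbf u$ a *Galerkin correction* if $(\mathbf g,\mathbf t)=0$. In that case

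$$\beta:=(\mathbf r,\mathbf t)=-(\mathbf t,B\mathbf t).$$

The inner solver of Reference [2] is the conjugate gradient method, started from zero and preconditioned by $PKP$ with $K$ symmetric positive definite. All its iterates are Galerkin corrections. It is stopped as soon as a search direction $\mathbf d$ has $(\mathbf d,B\mathbf d)\le0$, so all its non-zero iterates satisfy $\beta<0$ [2, Equations (13) and (19)].

For a Galerkin correction, let

$$s=\|\mathbf t\|=\tan\psi,\qquad \gamma=\theta-\eta+\beta,\qquad \rho=\theta'-\eta,$$

with $0\le\psi<\pi/2$. Then $B(\mathbf u+\mathbf t)=\gamma\mathbf u-\mathbf g$, whence $\rho=\gamma\cos^2\psi$ and $\|\mathbf r'\|^2=(\gamma^2+g^2)\cos^2\psi-\rho^2$. This is Notay's identity (2):

$$\|\mathbf r'\|^2=g^2\cos^2\psi+h^2,\qquad h=\frac{s|\gamma|}{1+s^2}.\tag{5}$$

### 2.1. Relation with inverse iteration

Let $\hat{\mathbf y}=H\mathbf u$, and let $\hat r$ be the eigenvalue residual norm of $\hat{\mathbf y}/\|\hat{\mathbf y}\|$. If (1) has a solution $\hat{\mathbf t}$, then $\mathbf u+\hat{\mathbf t}$ is parallel to $\hat{\mathbf y}$, so this agrees with the Introduction.

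When $\gamma\ne0$, set $\mathbf y=(\mathbf u+\mathbf t)/\gamma$ and $\mathbf f=\mathbf g/\gamma$. Then

$$B\mathbf y=\mathbf u-\mathbf f,\qquad \hat{\mathbf y}-\mathbf y=H\mathbf f,\qquad(\mathbf f,\mathbf u)=(\mathbf f,\mathbf y)=0.\tag{6}$$

Let $\hat\psi\in[0,\pi/2]$ be the angle between the lines spanned by $\mathbf u$ and $\hat{\mathbf y}$. Direct computation gives

$$h=\frac{\|P\mathbf y\|}{\|\mathbf y\|^2}=\frac{\sin\psi}{\|\mathbf y\|},\qquad \hat r=\frac{\|P\hat{\mathbf y}\|}{\|\hat{\mathbf y}\|^2}=\frac{\sin\hat\psi}{\|\hat{\mathbf y}\|},\qquad |\rho|=\frac{\cos\psi}{\|\mathbf y\|},\qquad \frac{\|\mathbf f\|}{\|\mathbf y\|^2}=|\rho|\,g.\tag{7}$$

## 3. PROPERTIES OF GALERKIN CORRECTIONS

We begin with the size of the correction in the definite case.

**Lemma 3.1.** *Let $\eta=\theta\in(\lambda_1,\lambda_2)$ with $\omega<1$. Every Galerkin correction satisfies*

$$\sin^2\psi\le\frac{\omega}{1-\omega+\omega^2},\qquad \|\mathbf r'\|^2\le g^2\cos^2\psi+\|\mathbf r\|^2\sin^4\psi.\tag{8}$$

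*Proof*

The case $\mathbf t=0$ is trivial. Otherwise let $\Delta=\theta-\lambda_1$ and $d=(\mathbf t,B\mathbf t)/s^2$, so that $\beta=-ds^2$. The trace of $A$ compressed to $\operatorname{span}\{\mathbf u,\mathbf t\}$ is at least $\lambda_1+\lambda_2$. Hence $d\ge\lambda_1+\lambda_2-2\theta=\Delta(1-\omega)/\omega>0$; this is Lemma 3.1 of Reference [2].

The Cauchy–Schwarz inequality for the semidefinite matrix $A-\lambda_1I$, applied to $\mathbf u$ and $\mathbf t$, gives $d^2s^4\le\Delta(d+\Delta)s^2$. Therefore

$$s^2\le\frac{\Delta(d+\Delta)}{d^2}\le\frac{\omega}{(1-\omega)^2},$$

which is the first inequality. The second follows from (5) and $|\gamma|=|\beta|\le s\|\mathbf r\|$. ■

The next lemma needs no restriction on $\omega$.

**Lemma 3.2.** *Let $\eta=\theta=\lambda_1+1$, and let $\mathbf t$ be a Galerkin correction with $\beta<0$. Then*

$$\|\mathbf y\|^2\ge\tfrac34,\qquad\|\hat{\mathbf y}\|^2\ge\tfrac34,\qquad|\rho|\le1,\qquad h^2\le\tfrac43,\qquad|\rho|\sin^2\psi\le\tfrac49.\tag{9}$$

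*Proof*

Let $x=(\mathbf u,\mathbf y)$. By (6), $(\mathbf u,B\mathbf y)=1$ and $(\mathbf y,B\mathbf y)=x$, whereas $(\mathbf u,B\mathbf u)=0$. The Cauchy–Schwarz inequality for $B+I$ gives $(1+x)^2\le x+\|\mathbf y\|^2$, that is, $\|\mathbf y\|^2\ge1+x+x^2\ge3/4$. The same argument applies to $\hat{\mathbf y}$.

Next, $\lambda_1\le\theta'<\theta$ gives $|\rho|\le1$. The last two bounds follow from (7) and $\cos\psi\sin^2\psi\le2/(3\sqrt3)$. ■

By (7), $h$ and $\hat r$ are obtained from $\mathbf y$ and $\hat{\mathbf y}$ by an inversion in the unit sphere followed by a projection. The following lemma exploits this.

**Lemma 3.3.** *Let $\mathbf y,\mathbf z$ be non-zero vectors and let $\mathbf f$ be orthogonal to $\mathbf u$ and $\mathbf y$. If $\|\mathbf z-\mathbf y\|^2\le c\,(\mathbf f,\mathbf z)$ for some real $c$, then*

$$\bigl|\,\|P\mathbf z\|^2-\|P\mathbf y\|^2\bigr|\le|c|\,\|\mathbf f\|\,\|P\mathbf z\|,\tag{10}$$

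$$\left|\frac{\|P\mathbf z\|^2}{\|\mathbf z\|^4}-\frac{\|P\mathbf y\|^2}{\|\mathbf y\|^4}\right|\le|c|\,\frac{\|\mathbf f\|}{\|\mathbf y\|^2}\,\frac{\|P\mathbf z\|}{\|\mathbf z\|^2}.\tag{11}$$

*Proof*

Let $\mathbf v=c\mathbf f/2$. The assumption implies $\|P\mathbf z-(P\mathbf y+\mathbf v)\|\le\|\mathbf v\|$. Since $\|P\mathbf y+\mathbf v\|^2=\|P\mathbf y\|^2+\|\mathbf v\|^2\ge\|\mathbf v\|^2$, the triangle inequality yields

$$(\|P\mathbf z\|-\|\mathbf v\|)^2\le\|P\mathbf y\|^2+\|\mathbf v\|^2\le(\|P\mathbf z\|+\|\mathbf v\|)^2,$$

which is (10).

The vectors $\mathbf y^*=\mathbf y/\|\mathbf y\|^2$ and $\mathbf z^*=\mathbf z/\|\mathbf z\|^2$ satisfy

$$\|\mathbf z^*-\mathbf y^*\|^2=\frac{\|\mathbf z-\mathbf y\|^2}{\|\mathbf y\|^2\|\mathbf z\|^2}\le\frac{c}{\|\mathbf y\|^2}(\mathbf f,\mathbf z^*).$$

Applying (10) to them gives (11). ■

## 4. CONVERGENCE WITH INEXACT CORRECTIONS

We can now state the main result. Its first two parts replace the estimate (3).

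**Theorem 4.1.** *Let $\mathbf t$ be a Galerkin correction, and let $h$ be given by (5).*

(i) *If $\eta=\theta$, $\lambda_1<\theta<\lambda_2$ and $\beta<0$, then*

$$h^2\le\hat r^2+\omega\,g\,\hat r,\tag{12}$$

$$h\ge\hat r-4\omega\,g.\tag{13}$$

*Consequently (4) holds, and*

$$1-5\omega\le\frac{\|\mathbf r'\|}{\sqrt{g^2+\hat r^2}}\le1+\frac\omega4.\tag{14}$$

(ii) *If $\eta<\lambda_1$, then, for any unit vector $\mathbf u$,*

$$|h^2-\hat r^2|\le\frac{\theta-\eta}{\lambda_1-\eta}\,g\,\hat r.\tag{15}$$

(iii) *If $\lambda_1<\eta<\lambda_n$, and $d_-$, $d_+$ are the distances from $\eta$ to the nearest eigenvalues below and above it, then*

$$h^2\le\left(\hat r+\frac{|\theta'-\eta|}{d_-}\,g\right)\left(\hat r+\frac{|\theta'-\eta|}{d_+}\,g\right).\tag{16}$$

*Proof*

In cases (i) and (ii) one has $\gamma\neq0$. In case (iii), $\gamma=0$ gives $h=0$. We may therefore use (6) and (7). Let $E=(\mathbf f,H\mathbf f)$, and note that

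$$E=(\mathbf f,\hat{\mathbf y})=(\mathbf u,H\mathbf f)=(\mathbf u,\hat{\mathbf y})-(\mathbf u,\mathbf y).$$

We first prove (15). Since $H$ is positive definite with norm $1/(\lambda_1-\eta)$,

$$\|\hat{\mathbf y}-\mathbf y\|^2=\|H\mathbf f\|^2\le\frac{(\mathbf f,\hat{\mathbf y})}{\lambda_1-\eta}.$$

By (11) and (7), $|h^2-\hat r^2|\le\rho\,g\,\hat r/(\lambda_1-\eta)$. As $\beta\le0$, one has $0<\rho\le\theta-\eta$, and (15) follows.

We next prove (16). Let

$$\sigma=\tfrac12\left(\frac1{d_+}-\frac1{d_-}\right),\qquad R=\tfrac12\left(\frac1{d_+}+\frac1{d_-}\right)\|\mathbf f\|,\qquad D=\|\mathbf y\|^2-\frac{\|\mathbf f\|^2}{d_+d_-}.$$

If $D\le0$, then $h^2\le\|\mathbf y\|^{-2}\le\rho^2g^2/(d_+d_-)$ by (7), which suffices. Let $D>0$. The spectrum of $H$ lies in $[-1/d_-,1/d_+]$, so $\|H\mathbf f\|^2\le2\sigma E+\|\mathbf f\|^2/(d_+d_-)$. Equivalently,

$$\|\hat{\mathbf y}\|^2-2(\hat{\mathbf y},\mathbf y+\sigma\mathbf f)+D\le0.$$

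Multiplying by $D/\|\hat{\mathbf y}\|^2$ and completing the square gives

$$\left\|\frac{D}{\|\hat{\mathbf y}\|^2}\,\hat{\mathbf y}-(\mathbf y+\sigma\mathbf f)\right\|\le R.$$

We apply $P$ and use $D\le\|\mathbf y\|^2$ to get $\|P\mathbf y\|^2+\sigma^2\|\mathbf f\|^2\le(\|\mathbf y\|^2\hat r+R)^2$. Division by $\|\mathbf y\|^4$ yields (16).

We now turn to (i), and scale $A$ so that $\theta-\lambda_1=1$. Then $H\mathbf u_1=-\mathbf u_1$, and the other eigenvalues of $H$ lie in $(0,\omega]$. Put

$$p=(\mathbf u,\mathbf u_1)^2,\qquad\alpha=(\mathbf u,\hat{\mathbf y}),\qquad\nu=-(\mathbf u,\mathbf y)=1/|\beta|,\qquad b=\|P\hat{\mathbf y}\|.$$

From $0=(\mathbf u,B\mathbf u)\ge-p+(1-p)/\omega$ we get $p\ge1/(1+\omega)$. Moreover,

$$E=\alpha+\nu\le b\|\mathbf f\|,\qquad\|\mathbf f\|=\nu g,\qquad|\rho|\,g\,\hat r=\frac{b\|\mathbf f\|}{\|\mathbf y\|^2\|\hat{\mathbf y}\|^2}.\tag{17}$$

Choose $\xi$ such that $\mathbf v=\mathbf f-(1-\xi)\mathbf u$ is orthogonal to $\mathbf u_1$. Then $H\mathbf v=\xi\hat{\mathbf y}-\mathbf y$ and $\|H\mathbf v\|^2\le\omega(\mathbf v,H\mathbf v)$. Since $(\mathbf v,H\mathbf v)=E-2(1-\xi)E+(1-\xi)^2\alpha$, this reads

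$$\|\xi\hat{\mathbf y}-\mathbf y\|^2\le\omega\bigl(\xi^2E-(1-\xi)^2\nu\bigr).$$

As $\nu>0$, it follows that $\xi\ne0$ and $E\ge0$. It also follows that Lemma 3.3 applies with $\mathbf z=\xi\hat{\mathbf y}$ and $c=\omega\xi$, giving

$$\|P\mathbf y\|^2\le\xi^2\bigl(b^2+\omega b\|\mathbf f\|\bigr),\qquad h^2\le\frac{\hat r^2}{\xi^2}+\omega|\rho|\,g\,\hat r.\tag{18}$$

To obtain (12), we distinguish three cases.

*Case 1: $\|\mathbf y\|\ge\|\hat{\mathbf y}\|$.* If $|\xi|\ge1$, the second inequality in (18) and $|\rho|\le1$ give (12). If $|\xi|<1$, the first one and (17) give

$$h^2\le\frac{b^2+\omega b\|\mathbf f\|}{\|\mathbf y\|^4}\le\hat r^2+\omega|\rho|\,g\,\hat r,$$

and (12) follows again.

*Case 2: $\|\mathbf y\|<\|\hat{\mathbf y}\|$ and $\alpha\le1/4$.* Let

$$W=2(\mathbf f,H^2\mathbf u)=2(\hat{\mathbf y}-\mathbf y,\hat{\mathbf y})=\|\hat{\mathbf y}\|^2-\|\mathbf y\|^2+\|\hat{\mathbf y}-\mathbf y\|^2.$$

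We claim that

$$(h^2-\hat r^2)\,\|\mathbf y\|^2\|\hat{\mathbf y}\|^2=\|\hat{\mathbf y}\|^2\sin^2\psi-\|\mathbf y\|^2\sin^2\hat\psi\le W\sin^2\psi.\tag{19}$$

If $\alpha<0$, then $E\ge0$ gives $\nu\ge|\alpha|$. Hence $\cos\psi=\nu/\|\mathbf y\|\ge|\alpha|/\|\hat{\mathbf y}\|=\cos\hat\psi$, and (19) follows from $W\ge\|\hat{\mathbf y}\|^2-\|\mathbf y\|^2$. If $\alpha\ge0$, then $\|\hat{\mathbf y}-\mathbf y\|\ge E\ge\alpha\ge\|\mathbf y\|\cos\hat\psi$. Hence $W\ge\|\hat{\mathbf y}\|^2-\|\mathbf y\|^2\sin^2\hat\psi$, which also implies (19).

We further claim that

$$W\le\tfrac94\,\omega\,b\|\mathbf f\|.\tag{20}$$

If $\omega\ge2$, then $\|H\|\le\omega$, and

$$W=2(\mathbf f,HP\hat{\mathbf y})+2\alpha E\le(2\omega+\tfrac12)\,b\|\mathbf f\|,$$

which gives (20). If $\omega<2$, consider $\mathbf w=(H+I)\mathbf u$, which is orthogonal to $\mathbf u_1$. Since $(\mathbf u,\mathbf w)^2\le(1-p)\|\mathbf w\|^2$, we have $b^2=\|P\mathbf w\|^2\ge p\|\mathbf w\|^2\ge\|\mathbf w\|^2/3$. Using $(\mathbf f,\mathbf w)=E\ge0$,

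$$W=\bigl(\mathbf f,(2H-\omega I)\mathbf w\bigr)+(\omega-2)E\le\omega\|\mathbf f\|\|\mathbf w\|\le\sqrt3\,\omega\,b\|\mathbf f\|,$$

and (20) holds again.

Combining (17), (19), (20) and (9),

$$h^2-\hat r^2\le\tfrac94|\rho|\sin^2\psi\cdot\omega\,g\,\hat r\le\omega\,g\,\hat r.$$

*Case 3: $\alpha>1/4$.* From $0<\alpha\le-p+\omega(1-p)$ we get $(1+\omega)p\le\omega$. Therefore $\|\hat{\mathbf y}\|^2\le p+\omega(\alpha+p)\le\omega(1+\alpha)$, and (17) gives

$$\omega\,g\,\hat r=\frac{\omega b\|\mathbf f\|}{\nu\|\hat{\mathbf y}\|^2}\ge\frac{\alpha+\nu}{\nu(1+\alpha)}.$$

By (9), $h^2\le4/3$ and $\nu h^2=|\rho|\sin^2\psi\le4/9$. Hence

$$\nu h^2(1+\alpha)=\tfrac34\nu h^2+(\tfrac14+\alpha)\nu h^2\le\nu+\tfrac49(\tfrac14+\alpha)\le\nu+\alpha.$$

Thus $h^2\le\omega g\hat r$, and the proof of (12) is complete.

To prove (13), let $b'=\|P\mathbf y\|$. By (7),

$$(\hat r-h)\,\|\mathbf y\|^2\|\hat{\mathbf y}\|^2=b(\nu^2-\alpha^2)+(b'-b)(bb'-\alpha^2).$$

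Here $\nu^2-\alpha^2=(2\nu-E)E\le2\nu^2bg$. For $\mathbf z\perp\mathbf u$, one has $-(1-p)\|\mathbf z\|^2\le(\mathbf z,H\mathbf z)\le\omega\|\mathbf z\|^2$, and $1-p\le\omega$. So $\|PHP\|\le\omega$, and $|b'-b|\le\|PH\mathbf f\|\le\omega\nu g$. Therefore

$$\hat r-h\le g\left(2\sin^2\hat\psi+\omega\,\frac{\nu\max(bb',\alpha^2)}{\|\mathbf y\|^2\|\hat{\mathbf y}\|^2}\right).$$

The last fraction is at most 1. Indeed, $\nu b'/\|\mathbf y\|^2\le1/2$, $b/\|\hat{\mathbf y}\|^2\le2/\sqrt3$, $\nu/\|\mathbf y\|^2=|\rho|\le1$ and $\alpha^2\le\|\hat{\mathbf y}\|^2$.

It remains to check that $\sin^2\hat\psi\le4\omega/3$. This is trivial for $\omega\ge1$. For $\omega<1$, since $1-p\le\omega/(1+\omega)$,

$$b^2\le\|(H+(1-\omega)I)\mathbf u\|^2\le p\omega^2+(1-p)\le\omega,$$

and we conclude with $\|\hat{\mathbf y}\|^2\ge3/4$. Hence $\hat r-h\le\frac{11}{3}\omega g$, which proves (13).

Finally, (4) follows from (5) and (12), and it implies the upper bound in (14). The lower bound is trivial unless $\omega<1$. In that case Lemma 3.1 gives $\cos\psi\ge1-\omega$. With (13), the point $(g\cos\psi,\min(h,\hat r))$ is then within distance $\sqrt{17}\,\omega g$ of $(g,\hat r)$. Its norm is at most $\|\mathbf r'\|$, whence the result. ■

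We draw some consequences of the theorem.

First, under the assumptions of (i), $\|\mathbf r'\|\le g+\hat r$ whenever $\omega\le2$. This range extends beyond the interval $\omega<1$ on which the correction equation is guaranteed to be definite.

Second, let $\lambda_1$ be multiple, and let $\eta=\theta$ lie between $\lambda_1$ and the next distinct eigenvalue $\lambda_+$. This is the exceptional case of Reference [2, Section 3], in which the correction equation is indefinite. If $\beta\le0$, then $|\theta'-\theta|\le d_-$, and (16) gives

$$h^2\le(\hat r+g)\left(\hat r+\frac{\theta-\lambda_1}{\lambda_+-\theta}\,g\right).$$

Third, Reference [2] advises stopping when the first term of (2) ceases to dominate, and the theorem locates that moment. Under the assumptions of (i), the computable test $g\le h$ is satisfied as soon as $g\le\hat r/(1+4\omega)$, by (13). Whenever it is satisfied, (12) gives

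$$g\le h\le(1+\omega)\hat r,\qquad\|\mathbf r'\|\le\sqrt2\,(1+\omega)\,\hat r.$$

### 4.1. Sharpness

**Proposition 4.2.** *Let $c<1$. In any non-empty open subinterval of $(0,\infty)$ there is a value of $\omega$ for which (4) and (12), with $c\omega$ in place of $\omega$, fail for some first conjugate gradient iterate with $n=3$. The same holds for the factor $(\theta-\eta)/(\lambda_1-\eta)$ in (15), in any non-empty open subinterval of $(1,\infty)$.*

*Proof*

Any Galerkin correction with $\beta<0$ is the first iterate for a suitable preconditioner. Indeed,

$$K=I-\frac{\mathbf t\mathbf t^{\mathrm T}}{s^2}+\frac{\mathbf r\mathbf r^{\mathrm T}}{|\beta|}$$

is positive definite and satisfies $K\mathbf t=-\mathbf r$.

Fix $\omega_0$ in the given interval and let $\delta>0$. Take $\mathbf u=(1,0,0)^{\mathrm T}$, identify its orthogonal complement with $\mathbb R^2$, and set

$$B=\begin{pmatrix}\theta-\eta&\mathbf r^{\mathrm T}\\ \mathbf r&C\end{pmatrix},\qquad C=\begin{pmatrix}1&0\\0&\Lambda\end{pmatrix},\qquad\hat{\mathbf t}=\delta\begin{pmatrix}1\\1\end{pmatrix},\qquad\mathbf r=-C\hat{\mathbf t}.$$

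For (12), choose $\theta-\eta=0$ and $\Lambda=\omega_0/\delta^2$. For (15), choose $\theta-\eta=\omega_0$ and $\Lambda=1/\delta$.

As $\delta\to0$, the value $\hat\gamma=\theta-\eta-\delta^2(1+\Lambda)$ of $\gamma$ at $\hat{\mathbf t}$ tends to $\gamma_0=-\omega_0$ in the first case and to $\gamma_0=\omega_0$ in the second. Moreover, $\det(B-\lambda I)/\Lambda\to(\gamma_0-\lambda)(1-\lambda)$, so the eigenvalues of $B$ tend to $\gamma_0$, $1$ and $+\infty$. In both cases the factor under study thus tends to $\omega_0$.

For fixed $\delta$, the Galerkin corrections form an ellipse through $\hat{\mathbf t}$. Let $\mathbf t\to\hat{\mathbf t}$ along it. Then $\hat{\mathbf t}-\mathbf t=C^{-1}\mathbf g$, and $\mathbf g/g\to\pm(1,-1)^{\mathrm T}/\sqrt2$, the sign depending on the side of approach. With $\hat s=\|\hat{\mathbf t}\|$,

$$\gamma-\hat\gamma=(\mathbf g,C^{-1}\mathbf g)=O(g^2),\qquad s^2-\hat s^2=\mp(1-\Lambda^{-1})\,\hat s\,g+o(g).$$

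Inserting this in (5) gives

$$\frac{h^2-\hat r^2}{g\,\hat r}\to\mp\,|\hat\gamma|\,(1-\Lambda^{-1})\,\frac{1-\hat s^2}{(1+\hat s^2)^2}.$$

The quotient $(\|\mathbf r'\|^2-g^2-\hat r^2)/(g\hat r)$ has the same limit. This limit tends to $\mp\omega_0$ as $\delta\to0$. ■

In the first of these examples, $\mathbf t=\frac12\delta(1+\Lambda^{1/2})(1,\Lambda^{-1/2})^{\mathrm T}$ is also a Galerkin correction, and $\|\mathbf t\|/\|\hat{\mathbf t}\|\ge(\Lambda/8)^{1/2}\to\infty$. Hence the ratio in (3) is unbounded however small $\omega_0$ is. If that ratio were known, (3) could be the smaller estimate at particular iterates; the advantage of Theorem 4.1 is that it needs no such information.

## 5. COST OF THE COMPLETE ITERATION

We now consider the simplified method with $\eta=\theta$ at every outer step and a fixed $K$. Within an outer step, let $\mathbf t_k$ be the $k$th inner iterate, and let $g_k$, $r_k$ be the corresponding values of $g$ and $\|\mathbf r'\|$. Given a tolerance $\varepsilon$ and a parameter $a<1$, Algorithm 5.1 of Reference [2] applies the following tests, with the recommended value $a=0.9$.

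**Algorithm 5.1** (Exit tests at inner iteration $k$).

- If $r_k\le\varepsilon$, return $\mathbf t_k$ and terminate the outer process.
- Otherwise, if $g_k\le g_0/2$:
  - if $r_k\ge r_{k-1}$, return $\mathbf t_{k-1}$;
  - else, if $r_k/r_{k-1}>(g_k/g_{k-1})^a$, return $\mathbf t_k$.

Assume that $\omega<1$ initially. The Rayleigh quotient does not increase, so all correction equations are positive definite. Let $\kappa>1$ be an upper bound for their preconditioned condition numbers. By Reference [2, Section 3], for any $\tau<\lambda_1$ one may take

$$\kappa=\kappa\bigl(K^{-1}(A-\tau I)\bigr)\left(1+\frac{\theta^{(0)}-\tau}{\lambda_1+\lambda_2-2\theta^{(0)}}\right),$$

where superscripts count the outer steps. Put

$$\ell=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\chi=\frac{\lambda_n-\lambda_1}{\lambda_2-\lambda_1},\qquad L=\log_2\frac{\|\mathbf r^{(0)}\|}{\varepsilon}.$$

We use the Chebyshev estimate [16]: $k$ conjugate gradient iterations multiply the energy norm of the error by at most $1/\cosh k\ell$. For a linear system, this amounts asymptotically to $(\ln2)/\ell$ iterations per binary digit.

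**Theorem 5.1.** *Let $\lambda_1<\theta^{(0)}<\lambda_2$ with $\omega^{(0)}\le\omega_*<1$. Let $\sqrt3/2<a<1$ and $0<\varepsilon<\|\mathbf r^{(0)}\|$. Then the method terminates, and the total number $N$ of inner iterations satisfies*

$$N\le\left(1+\frac{\ln(2+\sqrt3)}{\ell}\right)\bigl(L+c_*\ln^2(2\chi)\bigr),\tag{21}$$

*where $c_*$ depends only on $\omega_*$ and $a$.*

*Proof*

Normalize $\lambda_1=0$ and $\lambda_2=1$, so that $\lambda_n=\chi$, $\theta<1/2$ and $\omega\le2\theta$. Constants in $O(\cdot)$ depend only on $\omega_*$ and $a$. Since $A(A-I)$ and $A(\chi I-A)$ are positive semidefinite,

$$\theta/2\le\|\mathbf r\|^2\le\chi\theta.\tag{22}$$

On the subspace orthogonal to $\mathbf u$, the eigenvalues of $PBP$ lie in $[\mu,\chi]$ with $\mu=(1-\omega_*)/(1+\omega_*)$. Also, (8) gives $\sin^2\psi\le4\omega/3\le3\theta$.

We first count the outer steps. Each inner loop ends, at the latest when $g_k=0$. Unless the outer process terminates, the loop ends at some $k$ with $g_k\le g_0/2$, and the returned residual norm is at most $r_k$. By (8),

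$$\frac{\|\mathbf r^{(m+1)}\|^2}{\|\mathbf r^{(m)}\|^2}\le\frac{1-x}{4}+x^2,\qquad x=\sin^2\psi\le\frac{\omega_*}{1-\omega_*+\omega_*^2}<1.$$

The right-hand side is at most some $q^2<1$ depending only on $\omega_*$, and it is at most $1/4$ when $x\le1/4$. Hence the process terminates, say after $M$ outer steps, and (22) gives

$$\theta^{(m)}\le\chi q^{2m},\qquad 0\le m<M.\tag{23}$$

Thus all but $O(\ln2\chi)$ outer steps at least halve the residual norm, and

$$M\le L+O(\ln2\chi).\tag{24}$$

Let outer step $m$ use $k_m+1$ inner iterations, so that $\mathbf t_{k_m}$ is the last iterate that triggers no exit. For the purpose of the proof, we replace the output of the final step by $\mathbf t_{k_m}$, so that $\|\mathbf r^{(M)}\|>\varepsilon$. In every step, the returned correction is then $\mathbf t_{k_m}$ or $\mathbf t_{k_m+1}$, and its eigenvalue residual norm is at most $r_{k_m}$. Define

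$$x_m=k_m\ell,\qquad w_m=\tfrac12\ln\frac{\theta^{(m)}}{\theta^{(m+1)}}\ge0.$$

By (22),

$$\sum_{m<M}w_m\le L\ln2+\tfrac12\ln2\chi.\tag{25}$$

Let $e_m\le1/\cosh x_m$ be the relative error of $\mathbf t_{k_m}$ in the energy norm. We bound $w_m$ from below in two ways.

The first bound serves for short inner loops. The value $\hat\beta$ of $\beta$ at the exact solution is negative and equals $1/(\mathbf u,H\mathbf u)$. Since $(\mathbf u,H\mathbf u)\ge-1/\theta$, we have $|\hat\beta|\ge\theta$. For a conjugate gradient iterate, $|\beta|$ is its squared energy norm, so the returned correction has $|\beta|\ge(1-e_m^2)|\hat\beta|$. From $\theta'=\theta-|\beta|\cos^2\psi$ we obtain

$$\theta^{(m+1)}\le\theta^{(m)}\bigl(e_m^2+3\theta^{(m)}\bigr).\tag{26}$$

The second bound serves for long inner loops. Let $i\le k_m$ be the largest index with $g_i>g_0/2$. No exit occurred at the indices $i+1,\dots,k_m$, so $r_{k_m}\le r_i(g_{k_m}/g_i)^a$. By (8), $r_i\le\max(g_i,g_0)\le2g_i$. Comparing Euclidean and energy norms gives $g_i\le(\chi/\mu)^{1/2}g_0$ and $g_{k_m}\le(\chi/\mu)^{1/2}e_mg_0$. Therefore

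$$\|\mathbf r^{(m+1)}\|\le2(\chi/\mu)^{1/2}e_m^a\,\|\mathbf r^{(m)}\|,$$

and (22) gives

$$w_m\ge a(x_m-\ln2)-\tfrac12\ln(8\chi^2/\mu).$$

Because $a>\sqrt3/2$, there is $X=O(\ln2\chi)$, with $X\ge1$, such that

$$x_m\ge X\quad\Longrightarrow\quad x_m\le\tfrac2{\sqrt3}\,w_m.\tag{27}$$

If instead $x_m<X$, then (26) gives

$$\ln\cosh x_m\le w_m+\zeta_m,\qquad\zeta_m=\tfrac12\ln\bigl(1+3\theta^{(m)}\exp(2X)\bigr).$$

Each $\zeta_m$ is $O(\ln2\chi)$. By (23), after $O(\ln2\chi)$ steps these numbers are dominated by a geometric series with sum $O(1)$. Hence $\sum_m\zeta_m=O(\ln^22\chi)$.

Let $x_*=\ln(2+\sqrt3)$, so that $\cosh x_*=2$ and $\tanh x_*=\sqrt3/2$. By convexity, $\ln\cosh x\ge\ln2+\frac{\sqrt3}2(x-x_*)$. Together with (27), this shows that, for every $m$,

$$x_m\le\left(x_*-\tfrac2{\sqrt3}\ln2\right)+\tfrac2{\sqrt3}(w_m+\zeta_m),$$

where the first bracket is positive. Summing, and using (24) and (25), we get $\sum_mx_m\le x_*L+O(\ln^22\chi)$. Since $N=M+\ell^{-1}\sum_mx_m$, the bound (21) follows. ■

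Each outer step needs one further multiplication by $A$ and one further solve with $K$. The number of these is bounded by (24).

### 5.1. The leading constant is attained

The example below uses nodes close to the Chebyshev extremal points, as in the classical worst case for conjugate gradients [17]. It produces a periodic restarted iteration of the kind studied by Forsythe [18]. The preconditioner is chosen so as to trigger the tests of Algorithm 5.1 at the least favourable moment.

**Theorem 5.2.** *Let $\kappa$ be such that $j=\ln(2+\sqrt3)/\ell$ is an integer with $j\ge3$, and let $c<1$. There exist $A$ and $K$ of order $2j+1$ with the following property. For arbitrarily large $L$, there are $\mathbf u^{(0)}$ and $\varepsilon$ satisfying the assumptions of Theorem 5.1 for which $N\ge c\,(j+1)L$.*

*Proof*

Let $T_k$ denote the Chebyshev polynomials, and let $z_*=\cosh\ell=(\kappa+1)/(\kappa-1)$, so that $T_j(z_*)=2$. Fix $0<\varphi<\pi/2$, and consider the $2j$ distinct nodes

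$$z_i=\cos\frac{\varphi+i\pi}{j},\qquad i=0,\dots,2j-1.$$

They lie in $(-1,1)$, and $T_j(z_i)=(-1)^i\cos\varphi$. We identify a polynomial with the vector of its values at the nodes. Let $D=\operatorname{diag}(z_*-z_i)$, whose condition number is less than $\kappa$, and let $J=\operatorname{diag}((-1)^i)$.

The mean of $T_k$ over the nodes vanishes for $0<k<2j$. It follows that the orthogonal polynomials of degrees $0,\dots,j+1$ for the uniform weights are

$$T_0,\ \dots,\ T_j,\qquad Q=2zT_j-2\cos^2\!\varphi\;T_{j-1},$$

and $Q(z_*)>0$. Unpreconditioned conjugate gradients for $D$, with initial residual $T_0$, therefore produce the residuals $T_k/T_k(z_*)$ for $k\le j$, and then $Q/Q(z_*)$. The $j$th residual is $\frac12\cos\varphi\,JT_0$. If the initial residual is multiplied by $J$, so are all the others.

We now define an inner product $(\cdot,G\,\cdot)$ on $\mathbb R^{2j}$. Vectors supported on the even nodes are declared orthogonal to those supported on the odd nodes, so $J$ is an isometry. On each of these two sets of $j$ nodes,

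$$Q=\pm2\cos\varphi\;T_1-2\cos^2\!\varphi\;T_{j-1}.$$

Hence the restrictions of $T_0,\dots,T_{j-2},Q$ form a basis. We declare this basis orthogonal, with squared norms $\frac12,\dots,\frac12,\frac12\vartheta^2Q(z_*)^2$, where $\frac12\cos\varphi<\vartheta<\frac12$.

Then $\|T_k\|_G=1$ for $k\le j-2$, and $\|T_{j-1}\|_G\ge1/\cos\varphi$. The $G$-norms $g_k$ of the above residuals thus satisfy

$$g_0=1,\qquad g_k>\tfrac12\ \ (k<j),\qquad g_j=\tfrac12\cos\varphi<g_{j+1}=\vartheta<\tfrac12.\tag{28}$$

With $r_k=g_k$, Algorithm 5.1 makes no exit up to $k=j$ and returns $\mathbf t_j$ at $k=j+1$. All these decisions rest on strict inequalities.

Let $S=G^{1/2}$, $A=\operatorname{diag}(0,SDS)$ and $K=\operatorname{diag}(1,G)$. Conjugate gradients for $SDS$, preconditioned by $G$, have residuals equal to $S$ times those above. Their Euclidean norms are therefore given by (28).

Take $\mathbf u^{(0)}$ proportional to $(1,\delta\mathbf v)$, where $SDS\mathbf v=-ST_0$, and let $\delta\to0$. The projected matrices tend to $SDS$ and $G$. By continuity, the inner iterates and residuals of the first outer step, divided by $\delta$, tend to those of this linear iteration for $k\le j+1$. Since $h=O(\delta^3)$, $r_k/\delta$ and $g_k/\delta$ have the same limit.

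For small $\delta$, the first outer step thus takes $j+1$ inner iterations. It returns a vector proportional to $(1,\delta\mathbf v'+o(\delta))$, with $SDS\mathbf v'=-\frac12\cos\varphi\,SJT_0$. The argument can therefore be repeated any fixed number $M$ of times.

Choose $\varepsilon=\frac12\delta(\frac12\cos\varphi)^M$. For small $\delta$, the tolerance is not reached during these $M$ steps, so

$$N\ge M(j+1),\qquad L=M\log_2(2/\cos\varphi)+1+o(1).$$

All outer iterates remain close to $\mathbf u_1$, because $\theta$ does not increase. Hence $\omega^{(0)}\le\omega_*$ and all inner condition numbers are below $\kappa$. It suffices to take $\varphi$ small and then $M$ large. ■

For these values of $\kappa$, the factor $1+\ln(2+\sqrt3)/\ell=j+1$ in (21) is therefore exact. For any other $\kappa$ with $\ln(2+\sqrt3)/\ell>3$, rounding this number down shows that the factor is too large by less than one iteration per binary digit. Dividing by $(\ln2)/\ell$, the worst-case overhead relative to the Chebyshev estimate for a linear system tends to

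$$\log_2(2+\sqrt3)=1.8999\ldots\qquad\text{as }\kappa\to\infty.$$

This is a comparison between worst cases. It does not bound the overhead on a particular spectrum for which unrestarted conjugate gradients converge superlinearly.
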